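\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Reg}{\operatorname{Reg}}
\allowdisplaybreaks

\begin{document}
\title{Completely Uncoupled User Association in Interdependent Networks with an\\ Arbitrarily Varying Hidden State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider completely uncoupled user association, in which each user sees only its own associations and rates, when the network state is hidden. The state has two parts: a fading sequence, which is arbitrary but does not react to the users, and an unknown irreducible finite automaton driven by their associations. The users share a slot clock and coarse bounds on the network, but have no identities, control channel or common randomness. We assume that they remain interdependent, with a fixed margin, when the fading is averaged over equally spaced slots, polylogarithmically many or more. Without the automaton, we obtain regret $\tilde O(\sqrt T)$ in the sum of per-slot utilities against the best association in hindsight. With it, we obtain $\tilde O(T^{2/3})$ against the best stationary control that sees the automaton's state. A centralized controller that sees all the rates cannot improve either exponent. For stationary fading and continuous utilities of the long-run rates, we come almost surely within an arbitrarily small loss of the best time sharing between configuration cycles. The regret can be linear if interdependence holds only state by state, or if the fading reacts to the users.
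\end{abstract}

\section{Introduction}
A wireless user who chooses among access points (APs) of different operators usually learns little beyond its own throughput. An association algorithm that needs nothing more is called \emph{completely uncoupled}. Such algorithms can maximize the sum utility of a fixed network, because a user who changes its association changes somebody else's rate and is noticed \cite{myp}.

A hidden state undermines this mechanism, since a change in rate no longer shows that anybody has acted. Three kinds of state arise naturally \cite{rrn}.
\begin{enumerate}
\item Fading: mobility and outside interference move the rates, often without a reliable statistical model.
\item Network response: APs adjust their channels or powers according to earlier associations.
\item Delay: an association affects the rates several slots later.
\end{enumerate}
Ramakrishnan, Ramaiyan and Naveen \cite{rrn} gave uncoupled algorithms for a hidden state that is either deterministic or iid. For ergodic fading they require the users to observe the state. We ask whether uncoupled users can keep up with a centralized controller when all three effects are present, the state is hidden, and the fading has no probabilistic model.

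We show that they can. Our assumptions are that the fading does not react to the users, that the response is a deterministic irreducible automaton, and that interdependence survives averaging over the fading in any $\tau$ or more equally spaced slots. The users need a common slot clock and bounds on the network parameters. For $\tau$ polylogarithmic in the horizon $T$, the results are as follows.
\begin{enumerate}
\item With fading alone, the regret in the sum of per-slot utilities is $\tilde O(\sqrt T)$ (Theorem~\ref{th:sqrt}).
\item With a hidden network response as well, it is $\tilde O(T^{2/3})$ (Theorem~\ref{th:resp}). Both exponents are optimal even for a centralized controller (Theorem~\ref{th:lower}).
\item For stationary fading, continuous utilities of the long-run rates can be almost surely maximized over time sharings of cycles, up to an arbitrarily small loss. Concavity is not needed (Theorem~\ref{th:util}).
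\end{enumerate}

There are two main obstacles. First, the fading can imitate any signal that a user might send. We let every user issue a private random challenge, which returns to it through the network and which the fading cannot anticipate. Second, signalling moves the automaton in a way that nobody can reconstruct. We show how users can undo this movement without knowing the automaton or each other's actions.

\textbf{\emph{Related Work:}}
Uncoupled welfare maximization under interdependence is due to Marden, Young and Pao \cite{myp}. It was extended to utilities of average rates in \cite{rr}, to iid disturbances in \cite{rsl}, and to state dependent networks in \cite{rrn}, from which we take the automaton model and the configuration cycles. These works identify stochastically stable states. For stochastic games, \cite{zhang} uses an observed state and observed joint actions, and \cite{kds} uses explicit one-bit feedback. We know of no earlier welfare guarantee for general interdependent games with an arbitrarily varying hidden state.

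The closest results concern multiplayer bandits, where players communicate by colliding \cite{bp}. Adversarial rewards were treated in \cite{blps,ss}, and Gan \cite{gan} recently obtained square-root regret without collision information or shared randomness. In that model the players know how they affect each other, and the environment has no memory of their actions. We allow unknown, user-specific rate functions and a hidden controlled state. On the other hand we need a margin of interdependence, so our results do not contain those of \cite{gan}.

Several of our tools are borrowed. Imitation by the fading is the symmetrizability of arbitrarily varying channels \cite{cn}. Decoding to a short list \cite{hughes}, pruning the list with a secret \cite{langberg}, and relaying lists \cite{kk} are known remedies for known channels. We use exponential weights \cite{auer} with randomized update times, in the spirit of \cite{kv,blps}. Holding cycles for long periods gives $T^{2/3}$ regret for one controller of a known deterministic system \cite{dh}. Words of minimal rank are a standard tool of automata theory; see \cite{volkov}.

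\textbf{\emph{Paper Outline:}}
Section~\ref{s:model} gives the model, and Section~\ref{s:signal} builds a broadcast channel out of the rates. Sections~\ref{s:arb}, \ref{s:resp} and \ref{s:stat} treat the three cases above. Section~\ref{s:lower} contains the lower bounds. The lemmas are proved in the Appendix.

\section{System Model}\label{s:model}
Let $\N$ be the set of users, with $2\le|\N|\le N$. In slot $t=1,2,\dots$, user $i$ chooses an AP $a_i(t)\in\A_i$, where $|\A_i|\le M$. Put $\A=\prod_i\A_i$ and $K=|\A|$. The state is a pair $(z(t),e(t))$, and
\begin{align*}
z(t+1)&=g(z(t),\bm a(t)),\\
r_i(t)&=f_i(z(t),e(t),\bm a(t))\in[0,1].
\end{align*}
The \emph{response state} $z(t)$ lies in a set $\mathcal Z$ with at most $Z$ elements. The \emph{fading} $e(1),e(2),\dots$ is any sequence in any set, fixed before the users make their random choices. Random fading that is independent of those choices is covered by conditioning.

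All users run the same algorithm with independent private randomness. User $i$ knows the slot index, the set $\A_i$, its utility $U_i:[0,1]\to[0,1]$, and its own past associations and rates. It is also given the bounds $N,M,Z$, the interdependence constants introduced below and, except in Section~\ref{s:stat}, a horizon $T\ge2$. It does not know $f$, $g$ or the state.

\textbf{\emph{Assumptions:}}
A \emph{word} is a finite sequence of association vectors. We write $z\cdot\bm w$ for the response state reached from $z$ by playing the word $\bm w$.

\begin{assum}[Irreducibility]\label{a:irr}
For all $z,z'\in\mathcal Z$ there is a word $\bm w$ with $z\cdot\bm w=z'$.
\end{assum}

Let $F_j(z,\mu,\bm w)$ be the mean rate of user $j$ in the last slot of $\bm w$, when $\bm w$ is played from $z$ and the fading in that slot has law $\mu$. A \emph{cut} is a nonempty proper subset of $\N$.

\begin{assum}[Interdependence, with constants $\gamma,d,\tau$]\label{a:int}
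Let $\mu$ be the empirical distribution of the fading on an arithmetic progression of at least $\tau$ slots in $\{1,\dots,T\}$. For every such $\mu$, every $z$ and every cut $D$, there are $i\in D$, $j\notin D$ and words $\bm w,\bm w'\in\A^d$, differing only in the entries of user $i$, such that
\[
|F_j(z,\mu,\bm w)-F_j(z,\mu,\bm w')|\ge\gamma>0 .
\]
\end{assum}

\begin{remark}
Without fading, the interdependence assumption of \cite{rrn} implies Assumption~\ref{a:int} with $d=\tau=1$, as one sees by changing the users' associations one at a time. Larger $d$ accommodates delayed rates. For iid fading it suffices that the true law has margin $2\gamma$. Hoeffding's inequality and a union bound then give the assumption for $\tau\ge2\gamma^{-2}\ln(2NZKT^4)$, with probability at least $1-T^{-2}$.
\end{remark}

\textbf{\emph{Optimization Framework:}}
Following \cite{rrn}, call $(z(t),\bm a(t))$ the \emph{configuration} in slot $t$. A \emph{cyclic schedule} is an association sequence whose configurations, starting from $z(1)$, are periodic from slot $Z$ on with period at most $Z$. The set $\mathcal C$ of cyclic schedules is finite. It contains the trajectory of every stationary control $\bm a(t)=h(z(t))$, and for $Z=1$ it consists of the constant sequences. With $r_i^\pi(t)$ denoting the rates under $\pi\in\mathcal C$, the regret is
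\[
\Reg(T)=\max_{\pi\in\mathcal C}\sum_{t\le T,\,i}U_i(r_i^\pi(t))-\E\sum_{t\le T,\,i}U_i(r_i(t)).
\]
In Section~\ref{s:stat} the utilities are applied to long-run rates instead.

\section{Signalling through the Rates}\label{s:signal}
We first work in a setting without response, to which the general case will be reduced.

\begin{defn}
A \emph{memoryless system} with $T$ rounds consists of functions $y_i(t,\bm a),v_i(t,\bm a)\in[0,1]$ fixed before play. When $\bm a$ is played in round $t$, user $i$ observes its \emph{signal} $y_i(t,\bm a)$ and its \emph{payoff} $v_i(t,\bm a)$. The system is \emph{$(\gamma,\kappa,\tau)$-connected} if, for every interval $I$ of at least $\tau$ rounds and every cut $D$, there are $i\in D$ and $j\notin D$ such that
\[
\Big|\frac1{|I|}\sum_{t\in I}\big(y_j(t,(a_i',\bm a_{-i}))-y_j(t,\bm a)\big)\Big|\ge\gamma
\]
for at least a fraction $\kappa$ of the pairs $(\bm a,a_i')\in\A\times\A_i$.
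\end{defn}

A network with $Z=1$ is a memoryless system with $y_i=r_i$ and $v_i=U_i(r_i)$. Under Assumption~\ref{a:int} it is connected with $\kappa=M^{-(N+1)}$.

\begin{remark}
Often $\kappa$ is much larger. Suppose that a user's rate is a peak rate in $[b,1]$, depending on the user, the AP and the fading, divided by the number of users on its AP. Suppose also that $|\A_i|\ge2$ for all $i$, and that the graph joining users with a common AP is connected. A user who leaves an AP raises the rates there by at least $b/N^2$. So the system is $(b/N^2,1/(2M^2),1)$-connected for \emph{every} fading sequence.
\end{remark}

\subsection{Signalling Algorithm}
Let $\theta=\gamma/4$ and $L=\lceil4/\theta^2\rceil$. Let $Q$ be the least power of two with $Q\ge T^2N^2M^NL$, and put
\begin{align*}
\ell&=\ln Q, & n&=\max\{\tau,\lceil4\theta^{-2}\ln(2Q)\rceil\},\\
R&=\lceil(6N/\kappa)\ln(NT)\rceil, & \Lambda_h&=(1+RL)^{h-1}.
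\end{align*}
A \emph{key} is a string of $\log_2Q$ bits. For $x,y\in\mathbb R^n$ write $\langle x,y\rangle=\frac1n\sum_lx_ly_l$.

\begin{lemma}\label{l:code}
There are vectors $x^k\in\{-1,1\}^n$, one for each key $k$, such that for every $y\in[0,1]^n$ fewer than $L$ keys satisfy $|\langle x^k,y\rangle|\ge\theta$.
\end{lemma}

One such codebook is part of the algorithm, and the fading may depend on it. In Algorithm~\ref{alg:sig} each user has a \emph{listening key} and a list $\mathcal L_i$ of keys to transmit. The users first relay every key that they hear, whether genuine or forged by the fading. Afterwards a user reacts only to its own key, which the fading is unlikely to have guessed.

\begin{algorithm}[t]
\caption{\textbf{: Signalling Algorithm (user $i$)}}\label{alg:sig}
\textbf{Block} ($n$ rounds). Draw $a_i,a_i'$ independently and uniformly from $\A_i$. A \emph{silent} user plays $a_i$ throughout. A \emph{transmitting} user does the same with probability $1-1/N$. Otherwise it is \emph{active}: it draws $k$ uniformly from $\mathcal L_i$, and in round $l$ plays $a_i'$ if $x^k_l=1$ and $a_i$ if not. The user \emph{hears} each key $k$ with $|\langle x^k,y\rangle|\ge\theta$, where $y$ is the vector of its signals in the block.

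\smallskip
\textbf{Call} with list bound $\Lambda$ ($NR\Lambda$ blocks). A user is \emph{alarmed} if its input bit is $1$ or it has heard its listening key during this call. Alarmed users transmit and the others are silent. The output is $1$ if the user ends alarmed, and $0$ otherwise.

\smallskip
\textbf{Set-up.}
\begin{enumerate}
\item Draw a uniform listening key $k_i$ and set $\mathcal L_i=\{k_i\}$.
\item For $h=1,\dots,N-1$, transmit for $R\Lambda_h$ blocks, and then add all keys heard in them to $\mathcal L_i$.
\item Using list bound $\Lambda_N$, find $k^*=\max_jk_j$ by a countdown. From now on listen to $k^*$, set $\mathcal L_i=\{k^*\}$, and use list bound $1$.
\item Repeat $N$ times: use a call to ask whether any user is unranked, run a countdown on the keys $k_j$ of the unranked users, and give the next rank to the winner, if any.
\item In order of rank, broadcast $|\A_i|$.
\end{enumerate}
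\end{algorithm}

A call is meant to return the OR of the input bits. A user \emph{broadcasts} a bit by a call in which all others input $0$. A \emph{countdown} is the usual way to find a maximum: the candidates input their keys bit by bit, most significant first, and a candidate withdraws when it inputs $0$ and the output is $1$.

\subsection{Reliability Results}
Call a key $k$ \emph{clean} if $|\langle x^k,y\rangle|<\theta$ for every vector $y=(y_j(t+l,\bm a))_{l=1}^n$ with $j\in\N$, $\bm a\in\A$ and $0\le t\le T-n$.

\begin{lemma}\label{l:block}
Consider a block in a $(\gamma,\kappa,\tau)$-connected system.
\begin{enumerate}
\item If all users are silent, nobody hears a clean key.
\item Let $D$ be a cut, and let a clean key $k(j)$ be given for each $j\notin D$. Suppose that every user in $D$ transmits a list of size at most $\Lambda$ containing all the $k(j)$. Then, given the past, some $j\notin D$ hears $k(j)$ with probability at least $\kappa/(3N\Lambda)$.
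\end{enumerate}
\end{lemma}

Below, $c_0$ denotes an absolute constant whose value may change.

\begin{theorem}\label{th:chan}
Consider a $(\gamma,\kappa,\tau)$-connected memoryless system. The set-up takes $T_0$ rounds and each later call takes $\beta=NRn$ rounds, where
\[
\beta\le\frac{c_0N^2\ell}{\kappa}\Big(\tau+\frac{\ell}{\gamma^2}\Big),\qquad
T_0\le\beta\Big(\frac{c_0N\ell}{\kappa\gamma^2}\Big)^{N}.
\]
If $T_0\le T$, then with probability at least $1-4/T$ the users obtain the ranks $1,\dots,|\N|$, and every call completed by round $T$ returns the OR of its inputs to every user. The inputs and the common starting times of later calls may depend on the past.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{l:code}, at most $TNKL$ keys are not clean. So the keys $k_i$ are clean and distinct, except with probability $(TN^2KL+N^2)/Q\le2/T$. Assume that they are.

A user hears fewer than $L$ keys per block, so every list has size at most $\Lambda_h$ when phase $h$ of step 2 begins. Fix $k_i$, and let $D$ be the set of users who hold it at that time. If $D\ne\N$, then by Lemma~\ref{l:block} the phase enlarges $D$, except with probability
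\[
(1-\kappa/(3N\Lambda_h))^{R\Lambda_h}\le(NT)^{-2}.
\]
If none of these at most $N^2$ failures occurs, every list contains every $k_i$ after step 2.

Now consider a call in which all listening keys are clean and belong to all lists. If all inputs are $0$, induction over the blocks and the first part of Lemma~\ref{l:block} show that nobody is alarmed. Otherwise, split the call into $N$ groups of $R\Lambda$ blocks. Until everybody is alarmed, each group enlarges the alarmed set, except with conditional probability $(NT)^{-2}$. The key $k^*$ is one of the $k_i$, so this applies both in and after step 3. There are at most $T$ groups in all. The total failure probability is thus at most $2/T+(N^2+T)/(NT)^2\le4/T$.

Step 2 uses at most $\Lambda_N$ blocks. Step 3 uses $\log_2Q$ calls of length $\beta\Lambda_N$, and the remaining steps use $O(N\ell)$ calls of length $\beta$. The bounds follow from $R=O(N\ell/\kappa)$ and $L=O(\gamma^{-2})$.
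\end{IEEEproof}

\section{Unknown State: Arbitrary evolution}\label{s:arb}
We now minimize regret in a memoryless system, where regret refers to $\sum_iv_i$ and the best fixed $\bm a$. Reporting only at fixed times is too slow. With $J$ such updates the regret is $\Omega(T/\sqrt J)$ \cite{ekmm}, and balancing this against $J$ reports gives $T^{2/3}$.

\subsection{User Association Algorithm}
After the set-up, time is divided into frames. Each frame has a report of $C$ rounds followed by $B=\lceil\sqrt{N\beta KT}\rceil$ working rounds. Fix a prime $p$ with $2KB<p\le4KB$. We may assume $N\beta K\le T$ and $T_0\le T$, since Theorem~\ref{th:sqrt} is otherwise trivial. A report in Algorithm~\ref{alg:learn} then has $O(NK\ell)$ bits, so we can take $C=O(N\beta K\ell)$.

The users keep a common distribution $q$ on $\A$, which is constant during a frame. To compensate, they test one association at a random round and favour it for the rest of the frame if it performs well.

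\begin{algorithm}[t]
\caption{\textbf{: User Association Algorithm}}\label{alg:learn}
\textbf{Initialize.} Run the set-up. Let $q$ be uniform on $\A$.

\smallskip
\textbf{Report.}
\begin{enumerate}
\item Except in the first frame, each user broadcasts its counts $S_i(\bm a)$ from the previous frame. With that frame's $\sigma$, put
\[
\tilde X(\bm a)=\frac{\sum_iS_i(\bm a)}{|\N|B^2\sigma(\bm a)}.
\]
Multiply $q(\bm a)$ by $\exp(-\tilde X(\bm a)/3)$ and normalize.
\item Put $\sigma(\bm a)=\lceil p\,q(\bm a)/2\rceil/p$. By a fixed rule choose disjoint sets $I_{\bm a}\subset\mathbb Z_p$ of sizes $p\,\sigma(\bm a)$.
\item The user of rank $1$ independently draws and broadcasts $\bm b^0,\bm b^1\sim q$, a uniform $t^*\in\{1,\dots,B\}$, a uniform user $i^*$, and uniform $\eta_0,\eta_1\in\mathbb Z_p$.
\end{enumerate}

\textbf{Working rounds} $t=1,\dots,B$. Round $t$ is an \emph{$\bm a$-sample} if $\eta_0+\eta_1t\in I_{\bm a}$, and its \emph{nominal} association is then $\bm a$. In a round that is not a sample, the nominal association is $\bm b^0$ for $t\le t^*$ and $\bm b^{\xi}$ for $t>t^*$. Play the nominal association, apart from the following \emph{exceptional} rounds.
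\begin{enumerate}
\item In round $t^*$, play $\bm b^1$. User $i^*$ draws a bit $\xi$ whose mean is its payoff in this round.
\item In the next $\beta$ rounds, broadcast $\xi$. Abandon this call if the frame ends first.
\end{enumerate}

\textbf{Counts.} $S_i(\bm a)$ is the sum of $\lfloor B(1-v_i)\rfloor$ over the $\bm a$-samples that are not exceptional, where $v_i$ is the observed payoff.
\end{algorithm}

\subsection{Optimality Results}
We analyse the ideal process in which the set-up succeeds and all calls are correct. Fix a frame, and condition on the history before its step 3. Let $G_t(\bm a)$ be the average over users of the payoffs of $\bm a$ in working round $t$. Put
\[
\bar G=\frac1B\sum_{t=1}^BG_t,\qquad V=\Var_q\bar G,\qquad \Phi=\E_q\exp(-\tilde X/3),
\]
where the subscript $q$ refers to $\bm a\sim q$, and $\tilde X$ is computed from this frame's counts. The next two lemmas show that the test earns back the term $BV/4$ that is lost by keeping $q$ constant.

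\begin{lemma}\label{l:gain}
The expected sum of $G_t(\bm a(t))$ over the working rounds that are not exceptional is at least
\[
B\,\E_q\bar G+BV/4-(\beta+2).
\]
\end{lemma}

\begin{lemma}\label{l:pot}
We have $\E\tilde X(\bm a)\le1-\bar G(\bm a)$ for all $\bm a$, and
\[
B+3B\,\E\ln\Phi\le B\,\E_q\bar G+\frac{BV}4+\frac K2+\frac32(\beta+2).
\]
\end{lemma}

\begin{theorem}\label{th:sqrt}
In every $(\gamma,\kappa,\tau)$-connected memoryless system, the regret of Algorithm~\ref{alg:learn} is at most
\[
c_0N^{5/2}\ell^{3/2}\sqrt{\frac{KT}{\kappa}\Big(\tau+\frac{\ell}{\gamma^2}\Big)}+NT_0 .
\]
In particular, if $Z=1$ and Assumption~\ref{a:int} holds, then $\Reg(T)=O(\tau\sqrt T\ln^2T)$, with a constant depending only on $N,M,\gamma$.
\end{theorem}
\begin{IEEEproof}
Let $J\le T/B$ be the number of complete frames, and fix $\bm a\in\A$. By Lemmas~\ref{l:gain} and \ref{l:pot}, the expected gain per user in a frame is at least
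\[
B+3B\,\E\ln\Phi-K/2-\tfrac52(\beta+2).
\]
The product of the normalizers $\Phi$ over the frames is at least $K^{-1}\exp(-\frac13\sum\tilde X(\bm a))$. Using the first part of Lemma~\ref{l:pot}, the total expected gain per user is therefore at least
\[
\sum_{\text{frames}}B\bar G(\bm a)-3B\ln K-J\big(K/2+\tfrac52(\beta+2)\big).
\]
The set-up, the reports and the incomplete frame occupy at most $T_0+(J+1)C+B$ rounds. By Theorem~\ref{th:chan}, the real and ideal processes can be coupled to agree with probability at least $1-4/T$, which costs at most $4$ per user. Since $N\beta K\le B$ and $JC=O(\ell B)$, the regret is at most $N(T_0+c_0\ell B)$. Substituting the bound on $\beta$ completes the proof.
\end{IEEEproof}

\section{Unknown State: Arbitrary evolution with Network Response}\label{s:resp}
Now let $Z$ be arbitrary. We reduce this case to the previous one by making every experiment return the automaton to where it started.

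\subsection{Neutral Words}
The \emph{rank} of a word $\bm w$ is $|\mathcal Z\cdot\bm w|$. A word is \emph{minimal} if no word has smaller rank. Put $P=Z!$. Powers of words denote repetition.

\begin{lemma}\label{l:neutral}
\begin{enumerate}
\item A uniformly random word of length at least $Z^3\lceil M^{NZ^3}\ln T\rceil$ is minimal with probability at least $1-1/T$.
\item If $\Pi$ is minimal, then for all words $\bm w,\bm c$ and all $\nu\ge1$, the word
\begin{equation}\label{e:round}
\bm w\,\bm c^{\nu P}\,\Pi\,(\bm w\,\bm c^{P}\,\Pi)^{P-1}
\end{equation}
fixes every state in $\mathcal Z\cdot\Pi$.
\end{enumerate}
\end{lemma}

To play \eqref{e:round}, a user needs only its own entries of $\bm w$, $\bm c$ and $\Pi$. Moreover, the length of the part after $\bm c^{\nu P}$ does not depend on $\nu$.

\subsection{User Association Algorithm}
By Assumption~\ref{a:irr} the transition graph of $g$ is strongly connected, and its period divides $P$. In such a graph, any two vertices of the same cyclic class are joined by walks of every sufficiently large length divisible by the period. There are finitely many graphs on at most $Z$ vertices. So we can fix a multiple $m\ge d$ of $P$, depending only on $Z$ and $d$, which is such a length for all of them. Algorithm~\ref{alg:resp} uses words of this length.

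\begin{algorithm}[t]
\caption{\textbf{: User Association with Network Response}}\label{alg:resp}
\begin{enumerate}
\item Each user privately and uniformly draws its entries of a word $\Pi$. Its length is the least multiple of $mP$ allowed by Lemma~\ref{l:neutral}. Play $\Pi$ once.
\item Put $\nu=\lceil T^{1/3}\rceil$. Divide the remaining slots into rounds of $H=mP(\nu+P)+P|\Pi|$ slots.
\item An action of user $i$ in a round is a pair $(w_i,c_i)\in\A_i^m\times\A_i^m$. The user plays its entries of \eqref{e:round}. Its signal is its rate in slot $m$ of the round, and its payoff is the average of $U_i(r_i(t))$ over the round.
\item Run Algorithm~\ref{alg:learn} on these rounds, with $M'=M^{2m}$ in place of $M$ and $\kappa=(M')^{-(N+1)}$.
\end{enumerate}
\end{algorithm}

\subsection{Optimality Results}
\begin{lemma}\label{l:reduce}
Let Assumptions~\ref{a:irr} and \ref{a:int} hold, and condition on a minimal $\Pi$.
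\begin{enumerate}
\item The rounds form a $(\gamma,\kappa,\tau)$-connected memoryless system.
\item For each $\pi\in\mathcal C$ there is a joint action $(\bm w,\bm c)$ which, in every round, has the same configurations as $\pi$ throughout the part $\bm c^{\nu P}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:resp}
Under Assumptions~\ref{a:irr} and \ref{a:int}, Algorithm~\ref{alg:resp} has
\[
\Reg(T)=O(\tau\,T^{2/3}\ln^2T),
\]
with a constant depending only on $N,M,Z,\gamma,d$.
\end{theorem}
\begin{IEEEproof}
We have $|\Pi|=O(\ln T)$ and $H=\Theta(T^{1/3})$, so there are $T'=O(T^{2/3})$ complete rounds. The event that $\Pi$ is not minimal contributes at most $N$ to the regret, and the slots outside complete rounds contribute $O(H)$. By Lemma~\ref{l:reduce}, the best fixed joint action loses at most $N(H-mP\nu)=O(\ln T)$ per round against the best cyclic schedule. By Theorem~\ref{th:sqrt}, the algorithm loses $H\cdot O(\tau\sqrt{T'}\ln^2T)$ against that action. Adding these terms gives the bound.
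\end{IEEEproof}

\section{Unknown State: Stationary evolution}\label{s:stat}
We turn to the objective of \cite{rrn}, namely $\sum_iU_i(\bar r_i)$ with
\[
\bar r_i=\liminf_{T\to\infty}\frac1T\sum_{t\le T}r_i(t).
\]
The $U_i$ are now continuous, with a common nondecreasing modulus of continuity $\omega$. They need not be concave or monotone.

Call the fading \emph{regular} if, for all $i,z,\bm a$, the running averages of $f_i(z,e(t),\bm a)$ converge along every infinite arithmetic progression. By Birkhoff's theorem, almost every path of a stationary process is regular. For regular fading every periodic sequence of configurations has a long-run rate vector. Let $\mathcal R$ be the convex hull of the long-run rate vectors of the cyclic schedules, and let
\[
U^*=\max_{r\in\mathcal R}\sum_iU_i(r_i).
\]
Without fading, $\mathcal R$ contains every limit point of the average rates of every controller, because a walk splits into simple cycles and a remainder of bounded length.

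\subsection{Utility Maximization Algorithm}
Fix $\epsilon>0$ with $1/\epsilon$ an integer. Each user keeps a target $\rho_i$ in the grid $\{0,\epsilon,\dots,1\}$, initially $0$. The \emph{score} of a grid vector $\rho$ is $\sum_i\epsilon\lfloor U_i(\rho_i)/\epsilon\rfloor$. Distances are in the maximum norm.

Algorithm~\ref{alg:util} runs in stages. A stage that begins after $t$ slots has length $W$, the least positive multiple of $mP$ with $W\ge\epsilon t$. Whatever is unfinished at the end of a stage is abandoned. The target is changed reluctantly, because alternating between two good rate vectors can be bad when the utilities are not concave.

\begin{algorithm}[t]
\caption{\textbf{: Utility Maximization (one stage)}}\label{alg:util}
\begin{enumerate}
\item Form rounds by steps 1--3 of Algorithm~\ref{alg:resp}, with horizon $W$ and a fresh $\Pi$. Let $W'$ be their number. Run the set-up on them with $M'$, $\kappa$ as there and $\tau=\lceil\ln^2(t+W)\rceil$.
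\item Play each of the $K^{2m}$ joint actions for $\lfloor\epsilon W'/K^{2m}\rfloor$ consecutive rounds.
\item Each user broadcasts its average rate under each joint action to precision $1/W$, its target, and its rounded utilities on the grid. Let $\hat{\mathcal R}$ be the convex hull of the reported rate vectors.
\item Let $\rho'$ have the largest score among the grid vectors within $\epsilon$ of $\hat{\mathcal R}$. Replace $\rho$ by $\rho'$ if $\rho'$ has a strictly larger score, or if $\rho$ is farther than $2\epsilon$ from $\hat{\mathcal R}$.
\item Choose a convex combination of the reported vectors within $2\epsilon$ of $\rho$. Play each joint action consecutively for its share of the remaining rounds. All ties are broken by a fixed rule.
\end{enumerate}
\end{algorithm}

\subsection{Optimality Results}
In this subsection we suppose that Assumption~\ref{a:irr} holds, that the fading is regular, and that Assumption~\ref{a:int} holds for all large $T$ with fixed $\gamma,d$ and $\tau=\lceil\ln^2T\rceil$.

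\begin{lemma}\label{l:stage}
Almost surely, as the stages proceed, $\hat{\mathcal R}$ converges in Hausdorff distance to a polytope containing $\mathcal R$, and the average rate vector of a stage is within $3\epsilon+o(1)$ of its updated target.
\end{lemma}

\begin{theorem}\label{th:util}
Under these conditions, Algorithm~\ref{alg:util} almost surely achieves
\[
\sum_iU_i(\bar r_i)\ge U^*-N\big(\epsilon+2\omega(4\epsilon)\big).
\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{l:stage}, from some stage on any two of the sets $\hat{\mathcal R}$ are within $\epsilon$ of each other. A target adopted after that stage stays within $2\epsilon$ of all later sets, so it can be replaced only by one with a larger score. The grid is finite, and so the target is eventually a constant $\rho$.

A grid vector within $\epsilon/2$ of a maximizer in $\mathcal R$ is eventually within $\epsilon$ of $\hat{\mathcal R}$. Its score is then at most that of $\rho$. Hence
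\[
\sum_iU_i(\rho_i)\ge U^*-N\epsilon-N\omega(\epsilon).
\]
At the ends of stages the running average rate is within $3\epsilon+o(1)$ of $\rho$, and during a stage it moves by at most $\epsilon+o(1)$. Thus $|\bar r_i-\rho_i|\le4\epsilon$ for all $i$, and the result follows.
\end{IEEEproof}

\section{Examples and Lower Bounds}\label{s:lower}
In this section $U_i(r)=r$ and there are two users. A \emph{centralized controller} chooses both associations and observes both rates and the response state. We use two results on bandits with losses in $[0,1]$ fixed in advance. With $K$ arms, every algorithm has regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ on some loss sequence \cite{auer}. With two arms and a unit cost for each change of arm, every algorithm has regret $\Omega(T^{2/3}/\ln T)$ on some loss sequence \cite{ddkp}.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item For even $M$ and $K=M^2$, there is a network with $Z=1$ that is $(\frac12,\frac12,1)$-connected for all fading sequences, on which every centralized controller has worst-case regret at least $\frac1{40}\min\{\sqrt{KT},T\}$.
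\item There is a network with $Z=M=2$ that satisfies Assumptions~\ref{a:irr} and \ref{a:int} with $\gamma=\frac12$ and $d=\tau=1$ for all fading sequences, on which every centralized controller has worst-case regret $\Omega(T^{2/3}/\ln T)$.
\item If Assumption~\ref{a:int} is required only for point masses $\mu$, every completely uncoupled algorithm has worst-case regret at least $T/2$, even for $Z=1$.
\item The same bound holds if Assumption~\ref{a:int} is required for all $\mu$ but the fading may depend on past associations. Here the expected regret is measured on the realized fading.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For 1) and 2), let $\chi$ be the parity of $a_1+a_2$, and put
\[
f_1=\tfrac14\zeta+\tfrac34\chi,\qquad f_2=\tfrac14\zeta+\tfrac34(1-\chi),
\]
where $\zeta=\zeta(z,e,\bm a)\in[0,1]$. Changing the parity changes each rate by at least $\frac12$, in a direction that does not depend on the fading. This gives the interdependence claims. The sum rate is $\frac34+\frac12\zeta$, and the rates reveal only $\zeta$ at the association played.

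For 1), let $e\in[0,1]^{\A}$ and $\zeta=1-e_{\bm a}$, and apply \cite{auer}. For 2), let $e\in[0,1]^2$, $g(z,\bm a)=a_1$ and
\[
\zeta=1-\tfrac12\big(e_{a_1}+\bm1\{a_1\ne z\}\big).
\]
Constant sequences are cyclic schedules and switch at most once, so \cite{ddkp} applies.

For 3) and 4), let the associations and the fading take values in $\{0,1\}$, and let $f_2=\bm1\{a_1=b\}$ for an unknown bit $b$. In each case we arrange that the law of user 1's associations does not depend on $b$. For one value of $b$, user 1 then plays $a_1\ne b$ at least $T/2$ times in expectation.

For 3), let $f_1=e\oplus a_2$. For each fixed $e$, either user changes the other's rate by $1$. If the fading is iid uniform, the rates of user 1 are fresh fair bits whatever is played. So the expected regret against $(b,0)$ is at least $T/2$, and some fixed fading sequence attains this.

For 4), let $f_1=(e+a_2)/2$, which has margin $\frac12$ for every $\mu$. Let $e(t)$ be the association of an independent simulated copy of user 2 that is fed the rates $\bm1\{a_1\ne b\}$. For either $b$, user 1 sees the average of two copies, one fed $\bm1\{a_1=0\}$ and the other $\bm1\{a_1=1\}$. The regret against $(b,1)$ is at least the number of slots with $a_1\ne b$.
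\end{IEEEproof}

\section{Conclusion}
For non-reactive fading under which the users stay interdependent, completely uncoupled users attain the regret exponents of a centralized controller, with or without a hidden irreducible deterministic response. Our algorithms need a common slot clock. The cost of their set-up is at least exponential in $N$, and the constants of Sections~\ref{s:resp} and \ref{s:stat} grow much faster in $Z$. We have not determined the best dependence on these parameters. We have also not treated responses that are random or that depend on the fading.

\section{Appendix}
\subsection{Proof of Lemma~\ref{l:code}}
Choose all entries independently and uniformly. If the claim fails, there are $L$ keys, signs $s_k$ and a vector $y\in[0,1]^n$ with $\sum_ks_k\langle x^k,y\rangle\ge L\theta$. By linearity we may take $y\in\{0,1\}^n$. For fixed keys, signs and $y$, this says that a sum of at most $nL$ independent signs is at least $nL\theta$. By Hoeffding's inequality its probability is at most $\exp(-nL\theta^2/2)$. Since $(2Q)^L\le\exp(nL\theta^2/4)$ and $L\theta^2\ge4$, the union bound is
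\[
2^n(2Q)^L\exp(-nL\theta^2/2)\le2^n\exp(-n)<1.
\]
Hence a suitable codebook exists.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{l:block}}
If all users are silent, the association is constant during the block, and 1) is the definition of a clean key.

For 2), take the users $i\in D$ and $j\notin D$ that connectedness provides for this block. User $i$ is the only active user with probability at least $N^{-1}(1-1/N)^{N-1}\ge1/(3N)$. Independently, it picks $k=k(j)$ with probability at least $1/\Lambda$, and $(\bm a,a_i')$ has margin $\gamma$ with probability at least $\kappa$.

Suppose that all three events occur. Let $y$ and $y'$ be the signal vectors that $j$ would receive under $\bm a$ and $(a_i',\bm a_{-i})$. Its actual signal in round $l$ is $\frac12(y_l+y_l')+\frac12x^k_l(y_l'-y_l)$. The inner product of this vector with $x^k$ is
\[
\frac{\langle x^k,y\rangle+\langle x^k,y'\rangle}2+\frac1{2n}\sum_l(y_l'-y_l).
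\]
As $k$ is clean, its absolute value is at least $\gamma/2-\theta=\theta$.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{l:gain}}
Let $\bm b_t=\bm b^0$ for $t\le t^*$, and $\bm b_t=\bm b^\xi$ for $t>t^*$. Given $(t^*,\bm b^0,\bm b^1)$, the bit $\xi$ has mean $G_{t^*}(\bm b^1)$. Therefore
\begin{align*}
&\E G_t(\bm b_t)-\E_qG_t\\
&\quad=\frac1B\sum_{s<t}\E\big[G_s(\bm b^1)\big(G_t(\bm b^1)-G_t(\bm b^0)\big)\big]\\
&\quad=\frac1B\sum_{s<t}\Cov_q(G_s,G_t).
\end{align*}
The sum of the last expression over $t$ is
\[
\frac1{2B}\Big(B^2V-\sum_t\Var_qG_t\Big)\ge\frac{BV}2-\frac18 .
\]
Round $t$ is an $\bm a$-sample with probability $\sigma(\bm a)\ge q(\bm a)/2$, independently of $\bm b_t$. Also $\sum_{\bm a}\sigma(\bm a)\le\frac12+\frac Kp\le\frac12+\frac1{2B}$, which shows in passing that the sets $I_{\bm a}$ exist. So the nominal association of round $t$ has expected gain at least
\[
\tfrac12\E_qG_t+\tfrac12\E G_t(\bm b_t)-\tfrac1{2B}.
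\]
These terms add up to at least $B\,\E_q\bar G+BV/4-1$. Discarding the exceptional rounds loses at most $\beta+1$.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{l:pot}}
Define
\[
\hat X(\bm a)=\frac1{B\sigma(\bm a)}\sum_{t\text{ an }\bm a\text{-sample}}(1-G_t(\bm a)),
\]
with exceptional rounds included. Since $B<p$, the values $\eta_0+\eta_1t$ are uniform and pairwise independent. Hence $\hat X(\bm a)$ has mean $1-\bar G(\bm a)$ and variance at most $1/(B\sigma(\bm a))\le2/(Bq(\bm a))$.

Clearly $0\le\tilde X\le\hat X$, which gives the first claim. The exceptional rounds depend only on $t^*$, so each contributes at most $1/B$ to $\E[\hat X(\bm a)-\tilde X(\bm a)]$. Rounding contributes at most $1/B$ in all. This expectation is thus at most $(\beta+2)/B$.

Put $\bar x=1-\E_q\bar G\in[0,1]$. Then $\E\,\E_q\hat X=\bar x$ and $\E\,\E_q(\hat X-\bar x)^2\le V+2K/B$. On $[0,\infty)$ the function $\exp(-x/3)$ is $\frac13$-Lipschitz and has second derivative at most $\frac19$. Taylor's formula at $\bar x$ gives
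\[
\E\Phi\le\exp(-\bar x/3)+\delta,\qquad
\delta=\frac{V+2K/B}{18}+\frac{\beta+2}{3B}.
\]
By Jensen's inequality and $\exp(1/3)<\frac32$, we get $\E\ln\Phi\le-\bar x/3+\frac32\delta$. Multiplying by $3B$ gives the second claim.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{l:neutral}}
Extending a word on either side cannot increase its rank. So a word that contains a minimal word is minimal.

1) If $\bm w$ is not minimal, any minimal word merges two states of $\mathcal Z\cdot\bm w$. A shortest word merging them never repeats a pair of states, so it has length at most $Z^2$. Appending it to $\bm w$ lowers the rank. Starting from the empty word, and padding at the end, we obtain a minimal word of length $Z^3$. Disjoint segments of this length in the random word equal it independently, each with probability at least $M^{-NZ^3}$. The probability that none does is at most $1/T$.

2) Let $Y=\mathcal Z\cdot\Pi$. For any word $\bm u$, the word $\bm u\Pi$ maps $Y$ into $Y$. The image is $\mathcal Z\cdot\Pi\bm u\Pi$, which has at least $|Y|$ elements because $\Pi$ is minimal. So $\bm u\Pi$ permutes $Y$, and $(\bm u\Pi)^P$ fixes each element of $Y$.

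Under repetition of $\bm c$, every state enters a cycle of length dividing $P$ after fewer than $Z\le P$ repetitions. Thus $\bm c^{\nu P}$ and $\bm c^P$ act identically on $\mathcal Z$. It follows that \eqref{e:round} acts as $(\bm u\Pi)^P$ with $\bm u=\bm w\bm c^P$.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{l:reduce}}
1) By Lemma~\ref{l:neutral}, every round starts in $z_0=z(1)\cdot\Pi$, whatever was played in earlier rounds. So the signals and payoffs are fixed functions of the round and the joint action.

In an interval of at least $\tau$ rounds, the $m$th slots form an arithmetic progression. Let $\mu$ be the empirical fading distribution on it. The average signal of $j$ under $(\bm w,\bm c)$ is $F_j(z_0,\mu,\bm w)$. Given a cut, fix any word $\bm u$ of length $m-d$, apply Assumption~\ref{a:int} at $z_0\cdot\bm u$, and prefix both resulting words by $\bm u$. This gives two joint actions that differ only for user $i$ and have margin $\gamma$ at $j$. One pair is at least a fraction $(M')^{-(N+1)}$ of all pairs.

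2) The period of $\pi$ divides $m$, and $m\ge Z$. So after every positive multiple of $m$ slots, $\pi$ is in the same state $z^*$ and continues by repeating the same word $\bm c\in\A^m$. Both $z_0$ and $z^*$ are reached from $z(1)$ in a multiple of $m$ slots, so they lie in the same cyclic class. By the choice of $m$, some $\bm w\in\A^m$ has $z_0\cdot\bm w=z^*$. Every round begins after a multiple of $m$ slots, and so $(\bm w,\bm c)$ has the required property.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{l:stage}}
The stage lengths grow geometrically, and $W'=\Theta(W^{2/3})$. The set-up and the broadcasts take polylogarithmically many rounds, hence $o(W)$ slots. By Lemmas~\ref{l:neutral} and \ref{l:reduce} and Theorem~\ref{th:chan}, a late stage has a minimal $\Pi$, a successful set-up and correct calls, except with probability $1/W+4/W'$. By the Borel--Cantelli lemma, this holds almost surely in all late stages. Consider only these stages.

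Let $\mathcal Z_0$ be the cyclic class of $z(1)$. Stage lengths, $|\Pi|$ and $H$ are multiples of $mP$. So every round begins after a multiple of $mP$ slots, in a state $z_0\in\mathcal Z_0$ that is fixed within its stage. For a joint action $(\bm w,\bm c)$ put $z'=z_0\cdot\bm w$. As $\bm w$ varies, $z'$ ranges over exactly $\mathcal Z_0$.

The word $\bm c^P$ fixes $z'\cdot\bm c^P$. Hence, apart from $O(\ln W)$ slots per round, the configuration in slot $s$ under this action is $\psi_{z',\bm c}(s)$, for an $mP$-periodic sequence $\psi_{z',\bm c}$ that depends only on $(z',\bm c)$. The finite family of these sequences is the same in all stages. By the proof of Lemma~\ref{l:reduce}, every cyclic schedule eventually agrees with one of them. So the convex hull $\mathcal R^+$ of their long-run rate vectors contains $\mathcal R$.

The stage ends by slot $O(W)$. By regularity, the total rate of $\psi_{z',\bm c}$ on any interval within the stage equals the length of the interval times its long-run rate vector, up to an error that is uniformly $o(W)$. Each test in step 2 lasts $\Theta(W)$ slots. Therefore each reported vector is within $o(1)$ of the corresponding long-run vector, and $\hat{\mathcal R}\to\mathcal R^+$. For the same reason, the total rate in step 5 equals its duration times the chosen combination, up to $o(W)$. That combination is within $2\epsilon$ of the target, and step 2 occupies at most a fraction $\epsilon$ of the stage. The stage average is thus within $3\epsilon+o(1)$ of the target.\hfill\IEEEQED

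\end{document}
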